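\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\top}
\newcommand{\ua}{\underline{\alpha}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\begin{document}

\title{Linear programming using diagonal linear networks:\\ a short proof of global linear convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gradient descent on a diagonal linear network can be used to solve linear programs approximately. Wang, Ghosal and Mazumder proved that it converges linearly from every positive initialization, with a stepsize that need not shrink as the initialization tends to zero. Their proof passes through an analysis of saddle points, Hoffman's bound, the {\L}ojasiewicz inequality and an intermediate sublinear rate. We prove the same theorem in about a page, using two elementary bounds on $\log(1-s)$ and the decomposition of a polyhedron into vertices and rays. The main observation is that the relative entropy from a feasible point of small norm decreases at every step, over the whole range of stepsizes. The proof gives an explicit rate. It also yields the description of the limit as the solution of an entropy-regularized linear program, with an explicit error constant.
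\end{abstract}

\section{Introduction}

When a least squares problem has many solutions, the one found by gradient descent (GD) depends on how the unknown is parametrized and initialized. A well-studied case is the diagonal linear network, in which each unknown is a square or a difference of squares. There a small initialization favors solutions of small $\ell_1$-norm \cite{woodworth}. Wang, Ghosal and Mazumder \cite{wgm} turned this effect into a method for the linear program (LP)
\begin{equation}\label{lp}
\min_x ~ c^\T x \quad {\rm s.t.} ~~ Ax=b,~ x\ge 0,
\end{equation}
with $A\in\R^{m\times n}$, $b\in\R^m$ and $c>0$. They write $x=u\circ u$, the coordinatewise square, and run GD on $\frac12\|A(u\circ u)-b\|_2^2$ from $u^0_i=\exp(-c_i/(2\lambda))$. The limit approximately solves \eqref{lp} with an entropy penalty of weight $\lambda$.

Their main result \cite[Theorem 3.4]{wgm} is that the loss decreases at a global linear rate. The permitted stepsize stays bounded away from zero as $u^0\to0$. This matters because an accurate solution of \eqref{lp} needs a small $\lambda$, and hence an exponentially small $u^0$. The proof occupies several appendices, which raises a question:
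\begin{itemize}
\item Can the linear rate be obtained directly, without giving up any of the stepsizes?
\end{itemize}
We show that it can.

\subsection*{Our contributions}

$\bullet$ We prove the global linear convergence theorem of \cite{wgm} under the same assumptions and for the full range of stepsizes (Theorem~\ref{thm:main}). The entire proof, including its lemmas, is in Appendices~\ref{app:step}--\ref{app:main}. Its only outside ingredient is the resolution theorem of linear programming.

\smallskip\noindent
$\bullet$ One telescoped inequality, \eqref{key}, bounds the iterates away from zero and bounds the accumulated discretization error. It therefore also gives the description of the limit in \cite[Theorem 3.5]{wgm}, with an explicit constant (Theorem~\ref{thm:limit}).

\smallskip\noindent
$\bullet$ A short additional argument treats adaptive stepsizes (Proposition~\ref{prop:adaptive}), an extension mentioned without a separate proof in \cite{wgm}.

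\subsection*{Related Works}

Relative entropy is a classical potential for multiplicative algorithms \cite{eggermont}, and we claim no novelty for using it. Chou, Maly and Rauhut \cite{chou} applied it to the gradient flow of the present model. Even, Pesme, Gunasekar and Flammarion \cite{even} proved linear convergence of GD in the case $A=[X,-X]$ through Bregman divergences that change with time. Malitsky and Posch \cite{malitsky} combined relative entropy with a quadratic bound on the exponential to analyze mirror descent, and a modification of the GD update, under Polyak-type stepsizes.

The closest argument is that of Cheng \cite[Section 4.6]{cheng}. For the same iteration, up to weights on the coordinates, Cheng proves linear convergence by trapping the iterates in a compact sublevel set of the relative entropy. That result concerns small stepsizes at a fixed initialization, and its constants may depend on the initialization scale. Appendix~\ref{app:compare} explains why working on the sublevel set loses the stepsize range of \cite{wgm}.

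Two further ideas are borrowed. The upper bound on the iterates comes from splitting them into a vertex part and a ray part, as in \cite[Lemma 3.2]{wgm}; we give a shorter, complete version of that argument. Writing the residual recursion as an exact linear system is a familiar device for overparametrized least squares; see for instance \cite{oymak}.

\section{Reparametrized gradient descent}

Throughout, inequalities, quotients and logarithms of vectors are coordinatewise, and $\circ$ is the coordinatewise product. We write $1_n$ for the vector of ones and $D(d)$ for the diagonal matrix with diagonal $d$. A vector $z$ is \emph{feasible} if $z\ge0$ and $Az=b$, and \emph{strictly feasible} if moreover $z>0$. Set
\[
f(u):=\tfrac12\|A(u\circ u)-b\|_2^2, \qquad L:=\|A\|_2^2 .
\]

\begin{algorithm}[h!]
\caption{Gradient descent on $f$}\label{alg}
\begin{itemize}
\item Choose $u^0>0$.
\item For $k\ge 0$, put $x^k:=u^k\circ u^k$ and $r^k:=Ax^k-b$, choose $\eta_k>0$, and set
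\begin{equation}\label{gd}
u^{k+1}=u^k-\eta_k\nabla f(u^k)=u^k\circ(1_n-s^k), \qquad s^k:=2\eta_kA^\T r^k .
\end{equation}
\end{itemize}
\end{algorithm}

We call step $k$ \emph{admissible} if it obeys the stepsize rule of \cite{wgm}, namely
\begin{equation}\label{adm}
4\eta_k\|A^\T r^k\|_\infty\le1 \qquad\text{and}\qquad 5\eta_kL\|x^k\|_\infty\le1 .
\end{equation}
The first condition says that $\|s^k\|_\infty\le\frac12$, so admissible steps keep the iterates positive. For a feasible $z$ and $u>0$, define the potential
\[
V_z(u):=\tfrac12\|u\|_2^2-z^\T\log u .
\]
Up to an additive constant, $2V_z(u)$ is the relative entropy $\sum_i \big(z_i\log(z_i/x_i)-z_i+x_i\big)$ at $x=u\circ u$.

\begin{lemma}[Per-iteration decrease]\label{lem:step}
If $u^k>0$ and step $k$ is admissible, then
\begin{equation}\label{dec-r}
\|r^{k+1}\|_2^2\le\|r^k\|_2^2-3\eta_k\|u^k\circ A^\T r^k\|_2^2 ,
\end{equation}
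and for every feasible $z$,
\begin{equation}\label{dec-V}
V_z(u^{k+1})\le V_z(u^k)-4\eta_k\Big(\frac25-\eta_kL\|z\|_\infty\Big)\|r^k\|_2^2 .
\end{equation}
\end{lemma}

The decrease in \eqref{dec-r} carries the factor $u^k$, so it degenerates near the boundary of the orthant, where the saddle points of $f$ lie. The decrease in \eqref{dec-V} has no such factor. It only asks that $z$ be small enough for the stepsize, and we are free to choose $z$.

\subsection{A continuous viewpoint}

The gradient flow $\dot u=-2u\circ A^\T r$, with $r=A(u\circ u)-b$, shows the plan of the proof. If $z$ is feasible and $Aq=0$, then
\[
\frac{d}{dt}\,q^\T\log u=0, \qquad \frac{d}{dt}V_z(u)=-2\|r\|_2^2 .
\]
The first identity prevents escape to infinity along a ray of the feasible set. The second, for $z>0$, keeps $u$ away from the boundary. Both survive discretization as inequalities, because
\begin{equation}\label{log}
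-s-s^2\le\log(1-s)\le-s \qquad\text{for } |s|\le\tfrac12 .
\end{equation}
(For the left bound, $\log(1-s)+s+s^2$ vanishes at $0$, and its derivative $s(1-2s)/(1-s)$ has the sign of $s$ on $(-\frac12,\frac12)$.) The right bound will give an upper bound on the iterates, and the left bound a lower bound.

\section{Convergence guarantees}

\subsection{Global convergence}

We work under the hypotheses of \cite{wgm}.

\begin{assumption}\label{ass}
(1) The rows of $A$ are linearly independent. (2) A strictly feasible point exists.
\end{assumption}

Let $\mu>0$ be the smallest eigenvalue of $AA^\T$, let $\ua:=\min_i u^0_i$, and define
\begin{equation}\label{const}
\kappa:=\sqrt n\,\max_{\mathcal I}\|A_{\mathcal I}^{-1}\|_2, \qquad
R^2:=\kappa\big(\|r^0\|_2+\|b\|_2\big)+en\|u^0\|_2^2, \qquad
\bar\eta:=\frac1{5LR^2}.
\end{equation}
The maximum runs over the invertible $m\times m$ column submatrices $A_{\mathcal I}$ of $A$. The radius $R$ is exactly that of \cite{wgm}, and $\bar\eta$ is at least as large as the threshold used there.\footnote{The threshold in \cite[(F.1)]{wgm} is chosen to make \eqref{adm} hold throughout the ball $\|u\|_2\le R$, which forces it to be at most $1/(5LR^2)$. That display prints $\|u\|_\infty$ where the rule it enforces, \cite[(2.4)]{wgm}, has $\|u\|_\infty^2$. We read it with the square.}

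\begin{lemma}[Boundedness of iterates]\label{lem:bound}
Under Assumption~\ref{ass}\,(1), if all steps $j<k$ are admissible, then $\|u^k\|_2\le R$.
\end{lemma}

The lemma involves only the earlier steps, so it can be used inductively.

\begin{corollary}\label{cor:adm}
Under Assumption~\ref{ass}\,(1), if $\eta_k\le\bar\eta$ for all $k$, then every step is admissible.
\end{corollary}

We can now state the main theorem.

\begin{theorem}[Global linear convergence]\label{thm:main}
Under Assumption~\ref{ass}, run Algorithm~\ref{alg} from any $u^0>0$ with a constant stepsize $\eta\in(0,\bar\eta]$. There is $\sigma=\sigma(A,b,u^0)>0$ such that, for all $k\ge0$, we have $u^k\ge\sigma1_n$ and
\[
f(u^k)\le(1-\rho)^kf(u^0), \qquad\text{where } \rho:=3\eta\mu\sigma^2\in(0,1).
\]
\end{theorem}

The value of $\sigma$ is given in \eqref{sigma}. It does not depend on $\eta$, so $\rho$ is proportional to the stepsize. Linear convergence persists, with a rate that is no longer explicit, for stepsizes that follow the rule \eqref{adm} and may exceed $\bar\eta$.

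\begin{proposition}[Adaptive stepsizes]\label{prop:adaptive}
Under Assumption~\ref{ass}, let every step be admissible and let $\inf_k\eta_k>0$. If $b=0$, assume also that $\sup_k\eta_k<\infty$. Then there is $\rho\in(0,1)$ such that $f(u^k)\le(1-\rho)^kf(u^0)$ for all $k$.
\end{proposition}

\subsection{The limit point and the regularized LP}

The proof of Theorem~\ref{thm:main} also bounds $\eta\sum_k\|r^k\|_2^2$. This sum controls the effect of discretization on the limit.

\begin{theorem}\label{thm:limit}
In the setting of Theorem~\ref{thm:main}, let $u^0=\alpha\in(0,1/2)^n$. Then $u^k$ converges to some $u^\infty>0$. There is a vector $w\ge0$ with
\[
\|w\|_1\le C:=20LR^2\big(1+\max\{\log R,0\}\big)
\]
such that $x^\infty:=u^\infty\circ u^\infty$ solves
\begin{equation}\label{lim1}
\min_x~\sum_{i=1}^n\Big(x_i\log\frac{x_i}{\alpha_i^2}-x_i\Big)+\eta\log(1/\ua)\,w^\T x
\quad{\rm s.t.}~~Ax=b,~x\ge0 .
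\end{equation}
If $\alpha_i=\exp(-c_i/(2\lambda))$ with $\lambda>0$, and $\bar c:=\max_ic_i$, then $x^\infty$ solves
\begin{equation}\label{lim2}
\min_x~c^\T x+\lambda\sum_{i=1}^n(x_i\log x_i-x_i)+\frac{\eta\bar c}2\,w^\T x
\quad{\rm s.t.}~~Ax=b,~x\ge0 .
\end{equation}
\end{theorem}

Thus discretization perturbs the cost vector by $O(\eta)$, uniformly as $\lambda\to0$. In \cite{wgm} the last term of \eqref{lim2} has $\lambda+\bar c$ in place of $\bar c$. That form follows on multiplying $w$ by $\bar c/(\lambda+\bar c)<1$.

\appendix

\section{A comparison with the earlier proofs}\label{app:compare}

After establishing descent and boundedness, the proof in \cite{wgm} has three further stages:
\begin{enumerate}
\item A case analysis near the stationary points shows that the loss becomes small.
\item The {\L}ojasiewicz inequality, Hoffman's bound and a covering argument give a sublinear rate, and hence $\sum_k\|r^k\|_2^2<\infty$.
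\item This sum is used to bound the iterates from below.
\end{enumerate}
Here all three are replaced by summing \eqref{dec-V}.

The proof in \cite{cheng} takes both the upper and the lower bound from a sublevel set of the potential. It shows that this set is compact, defines its constants as extrema over the set, and proves by induction that the iterates stay inside. The set is too large to give Theorem~\ref{thm:main} in this way. Indeed, let $b\ne0$ and $u^0=a1_n$ with $a$ small. Every feasible $z$ satisfies
\[
\|z\|_1\ge\|b\|_2/\sqrt L,\qquad V_z(u^0)\ge\|z\|_1\log(1/a),\qquad V_z(t1_n)\le nt^2/2\quad(t\ge1).
\]
So $\{V_z\le V_z(u^0)\}$ contains $t1_n$ with $t^2=(2/n)\|z\|_1\log(1/a)$. A stepsize that is admissible throughout this set is therefore $O(1/\log(1/a))$, whereas $\bar\eta\to1/(10L\kappa\|b\|_2)$ as $a\to0$.

We obtain the upper bound first, without the potential, and then choose $z$ to obey the same bound. The single condition $5\eta LR^2\le1$ then controls every second-order term. No invariant sublevel set or compactness argument is needed, and the lower bound is read off from one inequality.

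\section{Proof of Lemma~\ref{lem:step}}\label{app:step}

We drop the index $k$ from $u^k,x^k,r^k,s^k,\eta_k$. Squaring \eqref{gd} gives $x^{k+1}_i-x_i=-x_i(2-s_i)s_i$. Since $s=2\eta A^\T r$,
\[
r^{k+1}=(I-M)r, \qquad M:=AD(d)A^\T, \qquad d_i:=2\eta x_i(2-s_i)\in[3\eta x_i,\,5\eta x_i].
\]
By \eqref{adm}, $0\preceq M\preceq I$. Hence $(I-M)^2\preceq I-M$, and
\begin{equation}\label{M}
\|r^{k+1}\|_2^2\le\|r\|_2^2-r^\T Mr\le\|r\|_2^2-3\eta\|u\circ A^\T r\|_2^2 ,
\end{equation}
which is \eqref{dec-r}. Next, the left bound in \eqref{log} gives
\[
V_z(u^{k+1})-V_z(u)=\sum_i\Big(-x_is_i+\frac{x_is_i^2}2-z_i\log(1-s_i)\Big)
\le-(x-z)^\T s+\Big(\frac{\|x\|_\infty}2+\|z\|_\infty\Big)\|s\|_2^2 .
\]
Here $(x-z)^\T s=2\eta\|r\|_2^2$, because $A(x-z)=r$. Substituting $\|s\|_2^2\le4\eta^2L\|r\|_2^2$ and $\eta L\|x\|_\infty\le\frac15$ gives \eqref{dec-V}. \qed

\section{Proof of Lemma~\ref{lem:bound}}\label{app:bound}

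We use the resolution theorem \cite[Theorems 2.3, 2.4 and 4.15]{bt}. For $A$ of full row rank, every point of $\{y\ge0: Ay=v\}$ is a convex combination of vertices plus a vector $q\ge0$ with $Aq=0$. Each vertex equals $A_{\mathcal I}^{-1}v$ on some basis $\mathcal I$ and vanishes elsewhere. Consequently every $x\ge0$ splits as
\begin{equation}\label{split}
x=p+q, \qquad p,q\ge0, \qquad Aq=0, \qquad \|p\|_1\le\kappa\|Ax\|_2 .
\end{equation}

Split $x^k$ in this way. By \eqref{dec-r} we have $\|r^k\|_2\le\|r^0\|_2$, so $\|p\|_1\le\kappa(\|r^0\|_2+\|b\|_2)$. Since $Aq=0$, we have $q^\T s^j=0$ for all $j$. Using in turn $q\le x^k$, the inequality $1-1/t\le\log t$, and the right bound in \eqref{log},
\[
\|q\|_1-\|x^0\|_1\le\sum_iq_i\Big(1-\frac{x^0_i}{x^k_i}\Big)\le q^\T\log\frac{x^k}{x^0}
=2\sum_{j<k}q^\T\log(1_n-s^j)\le-2\sum_{j<k}q^\T s^j=0 .
\]
Thus $\|q\|_1\le\|u^0\|_2^2$, and $\|u^k\|_2^2=\|p\|_1+\|q\|_1\le R^2$. \qed

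\section{Proof of Corollary~\ref{cor:adm}}

Assume that all steps before $k$ are admissible. Lemma~\ref{lem:bound} gives $\|x^k\|_\infty\le R^2$. Since $\kappa\sqrt L\ge\|A_{\mathcal I}^{-1}\|_2\|A_{\mathcal I}\|_2\ge1$, inequality \eqref{dec-r} gives
\[
\|A^\T r^k\|_\infty\le\sqrt L\,\|r^0\|_2\le L\kappa\|r^0\|_2\le LR^2 .
\]
Both conditions in \eqref{adm} now follow from $5\eta_kLR^2\le1$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

By Corollary~\ref{cor:adm} and Lemma~\ref{lem:bound}, all steps are admissible and $0<u^k_i\le R$ for all $i$ and $k$.

Split a strictly feasible point as $p+q$ according to \eqref{split}. Then $\|p\|_1\le\kappa\|b\|_2<R^2$. For a small $\epsilon>0$, the point $z:=p+\epsilon q$ is therefore strictly feasible with $\|z\|_1\le R^2$. Hence $\eta L\|z\|_\infty\le\frac15$, and \eqref{dec-V} gives
\[
V_z(u^{j+1})\le V_z(u^j)-\tfrac45\eta\|r^j\|_2^2 \qquad\text{for all } j\ge0 .
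\]
Sum over $j<k$, drop the term $\frac12\|u^k\|_2^2$, and add $\|z\|_1\log R$ to both sides:
\begin{equation}\label{key}
\sum_iz_i\log\frac R{u^k_i}+\frac45\eta\sum_{j<k}\|r^j\|_2^2
\le\frac12\|u^0\|_2^2+\sum_iz_i\log\frac R{u^0_i}
\le\Gamma:=R^2\Big(\frac12+\log\frac R{\ua}\Big).
\end{equation}
Every term on the left is nonnegative, so each is at most $\Gamma$. In particular,
\begin{equation}\label{sigma}
u^k_i\ge\sigma:=R\exp\Big(-\frac{\Gamma}{\min_l z_l}\Big)\qquad\text{for all } i \text{ and } k.
\end{equation}
It follows that $\|u^k\circ A^\T r^k\|_2^2\ge\sigma^2\mu\|r^k\|_2^2$, and \eqref{dec-r} becomes $f(u^{k+1})\le(1-3\eta\mu\sigma^2)f(u^k)$. Finally, $0<3\eta\mu\sigma^2\le3\bar\eta LR^2=\frac35$. \qed

\section{Proof of Proposition~\ref{prop:adaptive}}

We first show that $r^k\to0$. The iterates are bounded by Lemma~\ref{lem:bound}, and $u^k\circ A^\T r^k\to0$ by summing \eqref{dec-r}. Every cluster point $\bar x$ of $(x^k)$ thus satisfies $\bar x\circ A^\T(A\bar x-b)=0$. This says that $A\bar x$ is the orthogonal projection of $b$ onto the span of the columns in the support of $\bar x$. So $(r^k)$ has finitely many cluster points. Also, $M^2\preceq M$ and \eqref{M} give
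\[
\|r^{k+1}-r^k\|_2^2\le\|r^k\|_2^2-\|r^{k+1}\|_2^2\to0 .
\]
A bounded sequence with vanishing increments and finitely many cluster points converges, so $r^k\to\bar r$ for some $\bar r$. If $(A^\T\bar r)_i<0$, then $u^k_i$ eventually increases, contradicting $u^k_i(A^\T r^k)_i\to0$. Hence $A^\T\bar r\ge0$. For a cluster point $\bar x$ and a feasible $y$,
\[
\|\bar r\|_2^2=(\bar x-y)^\T A^\T\bar r=-y^\T A^\T\bar r\le0 ,
\]
so $\bar r=0$.

Next we find a strictly feasible $z$ with $\eta_kL\|z\|_\infty\le\frac25$ for all large $k$. If $b=0$, scale down any strictly feasible point. If $b\neq0$, take a cluster point $\bar x$ with $\|\bar x\|_\infty=\liminf_k\|x^k\|_\infty$. It is feasible, and hence nonzero. Moving it slightly toward a strictly feasible point gives a strictly feasible $z$ with $\|z\|_\infty<2\|\bar x\|_\infty$. This $z$ has the required property by \eqref{adm}.

By \eqref{dec-V}, $V_z(u^k)$ is eventually nonincreasing, so $\sum_iz_i\log(R/u^k_i)$ is bounded above. Its terms are nonnegative, so $\sigma:=\inf_{i,k}u^k_i>0$. Now \eqref{dec-r} gives the claim with $\rho=3\mu\sigma^2\inf_k\eta_k$, which is at most $\frac35$ by \eqref{adm}. \qed

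\section{Proof of Theorem~\ref{thm:limit}}

By \eqref{log}, $\log u^{k+1}-\log u^k=-s^k-\delta^k$ with $0\le\delta^k\le s^k\circ s^k$. By Theorem~\ref{thm:main}, $r^k$ and $s^k$ decay geometrically. Hence $\log u^k$ converges, so $u^\infty>0$ exists and $Ax^\infty=b$. Put
\[
w:=\frac2{\eta\log(1/\ua)}\sum_{k\ge0}\delta^k\ge0, \qquad \nu:=-4\eta\sum_{k\ge0}r^k .
\]
Summing the increments gives
\[
\log\frac{x^\infty}{\alpha\circ\alpha}+\eta\log(1/\ua)\,w=A^\T\nu .
\]
The left side is the gradient at $x^\infty$ of the convex objective in \eqref{lim1}. It is orthogonal to the kernel of $A$, so $x^\infty$ is optimal.

Inequality \eqref{key} gives $\eta\sum_k\|r^k\|_2^2\le\frac54\Gamma$. Together with $\|\delta^k\|_1\le4\eta^2L\|r^k\|_2^2$ and $\log(1/\ua)>\log2$, this yields
\[
\|w\|_1\le\frac{10L\Gamma}{\log(1/\ua)}=10LR^2\Big(1+\frac{1/2+\log R}{\log(1/\ua)}\Big)\le C .
\]
For $\alpha_i=\exp(-c_i/(2\lambda))$ we have $\lambda\log(1/\alpha_i^2)=c_i$ and $\lambda\log(1/\ua)=\bar c/2$. Multiplying the objective of \eqref{lim1} by $\lambda$ then gives \eqref{lim2}. \qed

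\end{document}
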